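\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref,natbib}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\title{Noisy Selection Is a Product Rule:\\ \large A Moment-Free Proof of the Small-Step Tilt Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A keep-if-better search with noisy scores accepts a proposal with a probability $F$ that depends on the gain in true quality $f$. Li (2026) proved that, as the steps shrink, the generator of such a search converges to that of a Langevin diffusion, and that this diffusion preserves the mutation equilibrium reweighted by $e^{4F'(0)f}$. We give a simpler proof. The integrand that defines the generator lies below one smooth function that touches it at the current state. We apply the assumed limit of the mutation generator to that function, and the product rule gives the result. No moment or tail probability is estimated. The argument proves the whole theorem and shows that four of its hypotheses can be deleted: reversibility, the covariance condition, the third-moment bound and the bounds on the derivatives of $f$.
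\end{abstract}

\section{Introduction}
Many optimisers built on language models repeat one move: mutate the current candidate, compare parent and child on a noisy test, and continue from the winner. The main theorem of \citet[Theorem~1]{li2026} describes this loop when mutations are small. Selection adds a drift along the gradient of quality, and the noise affects the limit only through the inverse temperature $\beta=4F'(0)$.

Li's proof writes the generator as a sum of three expectations and treats each in a different way. The first converges by an assumption on the generator of unselected mutation. The second is evaluated by Taylor expansion, using assumptions on the second and third moments of a step. The third is a remainder, which is split over two events and bounded with the second moment on one and Markov's inequality on the other.

Our observation is that the first of these tools can do all the work. Once the current state is fixed, the generator with selection is the generator \emph{without} selection applied to a product: the increment of the test function times the acceptance probability. This has two consequences.
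\begin{enumerate}
\item \textbf{The limit follows from one inequality and the product rule.} The product need not be smooth, so we replace it by a smooth function lying above it (Theorem~\ref{thm:main}). The opposite inequality comes from a change of sign.
\item \textbf{One assumption on the mutation operator is enough.} The steps may have infinite variance and the kernel need not be reversible (Example~\ref{ex:heavy}). The quality may grow arbitrarily fast.
\end{enumerate}
Comparison with a touching function is an old device, which we borrow from \citet{korovkin1953} and \citet{barles1991}; see Section~\ref{sec:related}. The convergence proof invokes no result from these papers or from Li's.

\section{Setting}
Candidates are points of $\R^n$, and their quality is a smooth function $f$. Mutation at step size $h$ is a Markov kernel $K_h(x,\mathrm dy)$. The acceptance function is a Borel map $F:\R\to[0,1]$.

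\begin{definition}[Regime R of \citealp{li2026}]
From the state $x$, propose $y\sim K_h(x,\cdot)$ and move there with probability $F(f(y)-f(x))$; otherwise remain at $x$. The generator of this chain is
\[L_hg(x)=\int\big(g(y)-g(x)\big)\,F\big(f(y)-f(x)\big)\,K_h(x,\mathrm dy).\]
\end{definition}

\paragraph{Assumption (mutation limit).} Let $\pi_0$ be a positive $C^1$ density, so that $\nabla\log\pi_0$ is defined, and put
\[A_h=h^{-2}(K_h-I),\qquad A=\tfrac12\big(\Delta+\nabla\log\pi_0\cdot\nabla\big).\]
We assume that, as $h\to0$,
\begin{equation}\label{eq:A}
A_h\psi(x)\to A\psi(x)\qquad\text{for all }\psi\in C_c^\infty(\R^n)\text{ and }x\in\R^n.\tag{A}
\end{equation}
Both operators annihilate constants, so \eqref{eq:A} also holds for smooth $\psi$ that are constant outside a compact set.

\paragraph{The original hypotheses.} Li assumes the limit \eqref{eq:A} for smooth test functions, and that $F$ is differentiable at $0$ with $F(t)+F(-t)=1$, which gives $F(0)=\frac12$. Li also assumes that $K_h$ is $\pi_0$-reversible, that a step has covariance $h^2I+o(h^2)$ and third absolute moment $O(h^3)$ locally uniformly, and that $f$ has bounded first and second derivatives. We use none of these last four conditions, so Theorem~\ref{thm:main} contains the original statement.

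\section{Diffusion limit of re-evaluated search}
\subsection{The tilted diffusion}
For $\beta\in\R$ let $U=\log\pi_0+\beta f$ and
\[\mathcal Lg=\tfrac14\big(\Delta g+\nabla U\cdot\nabla g\big)=\tfrac12Ag+\tfrac\beta4\,\nabla f\cdot\nabla g.\]
This is the generator of the Langevin diffusion $\mathrm dX=\frac14\nabla U(X)\,\mathrm dt+2^{-1/2}\,\mathrm dW$.

\begin{lemma}[The tilt is stationary]\label{lem:tilt}
If $Z=\int e^{\beta f}\pi_0\,\mathrm dx<\infty$, then $\pi_\beta=Z^{-1}e^{\beta f}\pi_0$ is a reversible stationary law of $X$.
\end{lemma}
This is the textbook property of Langevin diffusions, and it comes from the identity $\mathcal Lg=\frac14e^{-U}\nabla\cdot(e^U\nabla g)$. Li quotes it without proof. We recall the standard argument in Appendix~\ref{app:proofs}; it plays no part in the convergence proof.

\subsection{Small steps: one majorant is enough}
\begin{theorem}[Small-step tilt, without moment conditions]\label{thm:main}
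Assume \eqref{eq:A}, let $F$ be differentiable at $0$ with $F(0)=\frac12$, and set $\beta=4F'(0)$. Then for every $g\in C_c^\infty(\R^n)$,
\[h^{-2}L_hg\;\longrightarrow\;\mathcal Lg=\tfrac14\Big(\Delta g+\nabla\big(\log\pi_0+4F'(0)f\big)\cdot\nabla g\Big)\]
at every point. The convergence is uniform on compact sets if that in \eqref{eq:A} is. The limiting diffusion has stationary law $\pi_\beta\propto e^{\beta f}\pi_0$ whenever this is normalisable.
\end{theorem}

\begin{proof}
Fix $x$ and $\eta>0$, and consider the following functions of $y$:
\[u=g(y)-g(x),\qquad v=f(y)-f(x),\qquad p=\tfrac12u+F'(0)\,uv+\eta|y-x|^2.\]
Since $u,v=O(|y-x|)$ and $F(v)=\frac12+F'(0)v+o(v)$, we have $uF(v)\le p$ on an open ball $B$ around $x$. Also $uF(v)\le M:=2\|g\|_\infty$ everywhere. Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ near $x$. Then $\psi=\chi p+(1-\chi)M$ lies above $uF(v)$ on $\R^n$, equals $p$ near $x$, and vanishes at $x$. Hence, by \eqref{eq:A},
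\begin{equation}\label{eq:key}
h^{-2}L_hg(x)\;\le\;h^{-2}K_h\psi(x)\;=\;A_h\psi(x)\;\longrightarrow\;Ap(x).
\end{equation}
The product rule $A(uv)=uAv+vAu+\nabla u\cdot\nabla v$, with $u=v=0$ at $y=x$, gives
\[Ap(x)=\tfrac12Ag(x)+F'(0)\,\nabla f(x)\cdot\nabla g(x)+n\eta=\mathcal Lg(x)+n\eta.\]
As $\eta$ is arbitrary, $\limsup_{h\to0}h^{-2}L_hg(x)\le\mathcal Lg(x)$. Replacing $g$ by $-g$ gives the limit.

\emph{Uniformity.} Because $f$ and $g$ are locally Lipschitz, one small $B$ and one $\chi$ serve for all $x$ near a given point. For these $x$, the function $\psi-M=\chi\cdot(p-M)$ is a linear combination, with bounded coefficients, of the fixed test functions $\chi$, $\chi f$, $\chi g$, $\chi fg$, $\chi y_i$ and $\chi|y|^2$. So if \eqref{eq:A} is locally uniform, so is the limit in \eqref{eq:key}. A finite cover of a compact set $S$ gives $\limsup_{h\to0}\sup_S(h^{-2}L_hg-\mathcal Lg)\le n\eta$, and we conclude as before.

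The last assertion is Lemma~\ref{lem:tilt}.
\end{proof}

The constant can be read off from $p$. Accepting half of the proposals slows the mutation drift from $\frac12\nabla\log\pi_0$ to $\frac14\nabla\log\pi_0$. The cross term of the product rule adds $F'(0)\nabla f$. The ratio of the two coefficients is $4F'(0)$.

\paragraph{Pair-dependent gates.} The pointwise argument works for any acceptance probability $a(x,y)$ that is measurable in $y$ and differentiable at $y=x$. In the definition of $p$, replace the factor $\frac12+F'(0)v$ multiplying $u$ by $a(x,x)+\nabla_ya(x,x)\cdot(y-x)$. The same lines give the limit $a(x,x)Ag(x)+\nabla_ya(x,x)\cdot\nabla g(x)$. In particular, pointwise convergence in Theorem~\ref{thm:main} needs $f$ only to be differentiable.

\subsection{Rare large steps: no effect on the limit}
The omitted conditions on $K_h$ do not follow from \eqref{eq:A}, so the theorem covers more kernels than before.

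\begin{example}[Small edits with occasional rewrites]\label{ex:heavy}
On $\R$, for $0<h<1$, let $G_h(x,\cdot)=N(\sqrt{1-h^2}\,x,\,h^2)$. This is the Ornstein--Uhlenbeck transition kernel at time $-\log(1-h^2)\sim h^2$, so it satisfies \eqref{eq:A} with $\pi_0=N(0,1)$. Let $\nu$ be the Cauchy law and set
\[K_h(x,\cdot)=(1-h^3)\,G_h(x,\cdot)+h^3\nu.\]
The admixture changes $A_h\psi$ by at most $2h\|\psi\|_\infty$, so Theorem~\ref{thm:main} applies. Yet the steps have infinite second and third absolute moments, and $\pi_0K_h=(1-h^3)\pi_0+h^3\nu\ne\pi_0$, so $K_h$ is not $\pi_0$-reversible.
\end{example}

\section{Related work}\label{sec:related}
\paragraph{Diffusion limits of accept--reject chains.} The theorem and the linearisation of $F$ at zero are taken from \citet{li2026}, whose proof is the only earlier one of this statement that we know. Langevin limits in fixed dimension go back at least to \citet{gelfand1991}, for Metropolis and heat-bath chains. \citet{choi2019} extends the Metropolis result to a family of related processes by computing three moments of an accepted Gaussian step. \citet{fathi2015} expand the Metropolis and Barker rules in powers of the time step. It is classical that a limit such as \eqref{eq:A} encodes the truncated moments of a step and the rarity of large steps \citep[Section~11.2]{stroock1979}. This explains why separate moment assumptions are dispensable, although our proof never passes through that equivalence.

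\paragraph{Positive operators and touching functions.} Enclosing a function between simple ones and applying a positive operator is the idea behind the theorem of \citet{korovkin1953}; see \citet{altomare2010} for a survey. Its second-order relatives are the asymptotic formulas of Voronovskaya and Mamedov, stated in \citet[Section~5]{render2012}. \citet{konstantopoulos2016} interpret Voronovskaya's formula as convergence of generators. \citet{barles1991} use smooth touching functions to pass to the limit in monotone numerical schemes that are known to be consistent only on smooth functions, and \eqref{eq:key} is a step of this kind. The cross term in the product rule is, up to normalisation, the \emph{carr\'e du champ} of $A$ \citep{bakry2014}. Our contribution is to apply these ideas to the acceptance-weighted increment $uF(v)$, where they replace all the estimates of the original proof.

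\section{Discussion and limitations}
\paragraph{What the proof uses.} The mutation kernel appears only in \eqref{eq:key}. We need that integration against it preserves inequalities and constants, and that it satisfies \eqref{eq:A}. Everything else is calculus on functions that do not depend on $h$.

\paragraph{Limitations.} Like the original, the theorem concerns generators and the stationary law of the limiting diffusion. It gives no rate, and it does not assert that invariant laws of the chains converge. Differentiability of $F$ at zero is essential to the argument, so the Metropolis rule, which has a corner there, is not covered.

\appendix
\section{Proof of the classical lemma}\label{app:proofs}
\paragraph{Lemma~\ref{lem:tilt}.} Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi_\beta)$. Since $\mathcal Lg=\frac14e^{-U}\nabla\cdot(e^U\nabla g)$, integration by parts gives
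\[\langle g_1,-\mathcal Lg_2\rangle=\tfrac14\int\nabla g_1\cdot\nabla g_2\,\mathrm d\pi_\beta\qquad(g_1,g_2\in C_c^\infty).\]
Thus $-\mathcal L$ is symmetric and non-negative on $C_c^\infty$; let $H\ge0$ be its Friedrichs extension. We use the standard construction of a symmetric diffusion: the transition semigroup of $X$, killed if it explodes, acts on $L^2(\pi_\beta)$ as $P_t=e^{-tH}$ \citep[Sections~1.3, 3.1, 5.2 and~7.2]{fukushima2011}. In particular $P_t$ is symmetric, and it remains to check that no mass is lost.

Take $\chi\in C_c^\infty$ with $\chi(0)=1$ and put $\chi_k(y)=\chi(y/k)$. The spectral theorem and $1-e^{-s}\le s$ give
\[0\le\langle\chi_k,\chi_k-P_t\chi_k\rangle\le t\langle\chi_k,H\chi_k\rangle=\frac t4\int|\nabla\chi_k|^2\,\mathrm d\pi_\beta\le\frac{t\,\|\nabla\chi\|_\infty^2}{4k^2}.\]
As $\pi_\beta$ is a probability measure, $\chi_k\to1$ in $L^2(\pi_\beta)$, so $\langle1,1-P_t1\rangle=0$. Since $P_t1\le1$, it follows that $P_t1=1$ almost everywhere: started from $\pi_\beta$, the diffusion does not explode. Finally, for bounded measurable $g$, symmetry gives $\int P_tg\,\mathrm d\pi_\beta=\langle g,P_t1\rangle=\int g\,\mathrm d\pi_\beta$. \qed

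\end{document}
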